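\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\lambda}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\hT}{\widehat T}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hS}{\widehat S}
\newcommand{\eset}{\varnothing}

\title[Noise thresholds and lossless network archaeology]
{Noise thresholds and lossless network archaeology on sublinear attachment tree substrates}
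\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tree grows by attaching each new vertex to an old one with probability
proportional to a function $f$ of its number of children. It is observed without
labels, mixed with an independent Erd\H{o}s--R\'enyi graph of mean degree $\gl_n$.
For every $f$ that is bounded away from zero and regularly varying of index
$\alpha\in[0,1)$, we determine the sharp threshold for finding the first vertex.
It is $D_n^2/r_\alpha$, where $D_n$ is the typical degree of the root and
$r_\alpha$ is the radius of convergence of an explicit power series. Above the
threshold, every confidence set of size $o(n)$ fails. Below it, message passing
recovers the early part of the hidden tree and the relative size of every branch.
This yields confidence sets whose size depends on neither $n$ nor the noise. For
the random recursive tree it yields, for every fixed budget, the optimal success
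probability of the noiseless problem, so that
$\exp(O(\sqrt{\log(1/\eps)}))$ vertices suffice for error $\eps$.
\end{abstract}

\maketitle

\section{Introduction}

The shape of a growing network carries traces of its history. The simplest
question one can ask about that history is where it began. In the root-finding
problem we see the final graph without labels and must name a set of vertices that
contains the first one with probability at least $1-\eps$. For many random trees,
the size of this set need not grow with the tree \cite{BDL,BB}. The methods behind
these results compare the sizes of the branches at each vertex.

Once spurious edges are added, the branches can no longer be read off. The basic
model, due to Crane and Xu \cite{CX24}, is the union $G_n=T_n\cup H_n$ of a growing
tree on $n$ vertices and an independent Erd\H{o}s--R\'enyi graph with edge
probability $\gl_n/n$. Bhamidi and Sakanaveeti \cite[Theorem 3.2]{BS} proved that
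confidence sets of bounded size exist when $T_n$ is the random recursive tree and
$\gl_n$ is constant. They single out power-sublinear attachment as the next class
of substrates. Devroye, Lugosi and Maitra \cite{DLM} treat the random recursive
tree for $\gl_n=o(\log n)$, with sets of size $O(\eps^{-1}\log(1/\eps))$. They ask
where root finding becomes impossible, and suggest that the noiseless size
$\exp(O(\sqrt{\log(1/\eps)}))$ may be attainable.

This paper settles these questions about the substrate, the noise level and the
size of the set. The relevant scale is easy to explain. An old vertex has about
$D_n$ tree neighbors, while its number of noise neighbors fluctuates by
$\sqrt{\gl_n}$. The signal-to-noise ratio of its degree is therefore
$x=D_n^2/\gl_n$. Its children are also old, so looking farther out increases the
ratio. The total is a power series $M(x)$, and the root can be found when $x$ is
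beyond the radius of convergence of $M$.

\subsection{Informal description of the contributions}
There are three conclusions. First, below the threshold we recover a subtree of
$T_n$ containing all its early vertices, and we estimate the size of every branch
of $T_n$ up to $o(n)$. Centrality measures of the hidden tree can thus be computed
from the noisy graph. Second, the threshold is sharp for the whole regularly
varying sublinear class: above it, even $o(n)$ guesses do not find the root. Third,
for the random recursive tree, noise below the threshold has asymptotically no
effect on the best possible success probability.

\paragraph{\bf Organization of the paper.}
The model and the threshold are defined in Section~\ref{sec:model}, and the
theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:discussion}
covers earlier work and what remains open. Section~\ref{sec:proofs} contains the
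proofs.

\section{Model and notation}\label{sec:model}

Throughout, $f:\{0,1,\dots\}\to(0,\infty)$ satisfies $\inf f>0$ and is regularly
varying of index $\alpha\in[0,1)$. That is, $f(\lfloor yk\rfloor)/f(k)\to y^\alpha$
for every $y>0$. Monotonicity is not assumed. Put $\beta=1/(1-\alpha)$.

The tree $T_1$ is the single vertex $1$. To form $T_{n+1}$, vertex $n+1$ picks a
parent in $T_n$, where a vertex with $k$ children has weight $f(k)$. The case
$f\equiv1$ is the random recursive tree. We write $T_n(i)$ for the set consisting
of $i$ and its descendants.

Let $H_n$ be an independent Erd\H{o}s--R\'enyi graph on $[n]$ with edge probability
$\gl_n/n$, and let $G_n=T_n\cup H_n$. The observer knows $f$ and $\gl_n$ and sees
$G_n$ after a uniformly random relabeling. A \emph{rule with budget $K$} returns at
most $K$ vertices, possibly using extra randomness. It \emph{succeeds} if the root
is among them.

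We write w.h.p.\ for ``with probability tending to one''. The letters $c,C$ denote
positive constants that do not depend on $n$ and may change from line to line.

\subsection{The threshold}
Let $\theta>0$ be the Malthusian parameter, the unique solution of
\begin{equation}\label{eq:malthus}
\sum_{k\ge1}\prod_{j<k}\frac{f(j)}{\theta+f(j)}=1 .
\end{equation}
Define
\[
\Phi(k)=\sum_{j<k}\frac1{f(j)},\qquad d(t)=\max\{k:\Phi(k)\le t\},\qquad
L=\frac{\log n}{\theta},\qquad D=D_n=d(L).
\]
By Karamata's theorem and inversion \cite{BGT}, $d$ is regularly varying of index
$\beta$. In particular $D=L^{\beta+o(1)}$. Also $D\ge cL$, because $\inf f>0$.

Define power series $M(z)=\sum_{k\ge1}m_kz^k$ and $e^{M(z)}=\sum_{k\ge0}e_kz^k$
recursively by
\begin{equation}\label{eq:series}
m_{k+1}=c_k^2e_k,\qquad
c_k=\frac{\Gamma(\beta+1)\Gamma(\beta k+1)}{\Gamma(\beta k+\beta+1)},\qquad k\ge0 .
\end{equation}
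Let $r_\alpha$ be the radius of convergence of $M$. Lemma~\ref{lem:series} shows
that $2\le r_\alpha<\infty$ and $r_0=2$. The threshold is
\[
\gl_n^*=D_n^2/r_\alpha .
\]

\subsection{Weighted centralities}\label{sec:centralities}
Let $\hT$ be a tree with a probability measure $\hmu$ on its vertices. The
\emph{Jordan score} of $v$ is the largest $\hmu$-mass of a component of
$\hT\setminus\{v\}$. The \emph{rumor score} $\widehat\varrho$ is defined, up to a
constant factor, by
\[
\frac{\widehat\varrho(u)}{\widehat\varrho(v)}=\frac{\hmu(A)+1/n}{1-\hmu(A)+1/n}
\]
for each edge $uv$, where $A$ is the side of that edge containing $u$. Neither
score refers to a root.

\section{Results}\label{sec:results}

The structural theorem comes first. The positive parts of the other two theorems
are deduced from it.

\begin{thm}[Recovery of branch masses]\label{thm:masses}
Suppose $\limsup\gl_n/\gl_n^*<1$. There are $c>0$ and a randomized algorithm that
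returns a subgraph $\hT$ of the observed graph and a probability measure $\hmu$ on
its vertices, with the following properties.
\begin{enumerate}
\item W.h.p.\ the running time is $n^{1+o(1)}$, and $\hT$ is a subtree of $T_n$
containing the vertices $1,\dots,\lfloor n^c\rfloor$.
\item In probability,
\[
\max_{i\le n}\left|\hmu(T_n(i))-\frac{|T_n(i)|}{n}\right|\longrightarrow0 .
\]
\end{enumerate}
\end{thm}

\begin{thm}[Sharp threshold for sublinear attachment]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item For each $\eps>0$ there is $K=K(\eps,f)$ with the following property. If
$\limsup\gl_n/\gl_n^*<1$, then the $K$ vertices of $(\hT,\hmu)$ with the smallest
Jordan scores include the root with probability at least $1-\eps-o(1)$.
\item If $\liminf\gl_n/\gl_n^*>1$, then every rule with budget $o(n)$ succeeds with
probability $o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}
For $f(k)=(k+1)^\alpha$ the threshold is
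\[
\gl_n^*\sim\frac1{r_\alpha}\left(\frac{(1-\alpha)\log n}{\theta}\right)^{2/(1-\alpha)}.
\]
Part (b) places no restriction on computation.
\end{rem}

\begin{thm}[Lossless root finding in the random recursive tree]\label{thm:lossless}
Let $f\equiv1$ and $\limsup\gl_n/\log^2n<1/2$. Let $P_n(K)$ be the largest success
probability of a budget-$K$ rule that sees the unlabeled tree $T_n$ without noise.
For every fixed $K$, the $K$ vertices of $(\hT,\hmu)$ with the largest rumor scores
include the root with probability $P_n(K)-o(1)$. No budget-$K$ rule based on $G_n$
exceeds $P_n(K)$.
\end{thm}

\begin{rem}
Hence the least budget achieving $\liminf\PP(\text{success})\ge1-\eps$ is the same
integer with and without noise. Without noise it is at most
$C\exp(C\sqrt{\log(1/\eps)})$ by \cite[Theorem 1.1]{AFKLT}, and at least
$\exp(c\sqrt{\log(1/\eps)})$ for small $\eps$ by \cite{BDL}. This gives the size
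suggested in \cite[Remark 1.5]{DLM}.
\end{rem}

\section{Discussion and related work}\label{sec:discussion}

\paragraph{\bf Root finding in trees.}
Bounded confidence sets go back to Bubeck, Devroye and Lugosi \cite{BDL}. Jordan
centrality under general attachment functions was analyzed in \cite{BB}, and degree
centrality in \cite{BH}. Rumor centrality comes from \cite{SZ}. Its optimality for
uniform attachment was proved in \cite{CX21}, and the resulting budget was
determined in \cite{AFKLT}.

\paragraph{\bf Trees with noise.}
The closest results are those of \cite{BS} and \cite{DLM} described in the
introduction. The first paper thins the graph by subcritical percolation, and we
borrow its use of Jordan centrality on a vertex-weighted skeleton. The second keeps
the vertices of high degree and then exploits the exchangeability of subtrees.
Section~\ref{sec:masses} follows that plan. Here the filter must work when degrees
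carry only a bounded amount of information, and subtrees are exchangeable only
among vertices of equal degree.

\paragraph{\bf Message passing.}
Our filter adapts a method developed for hidden cliques and communities
\cite{DM,Mon,HWX1,HWX2}. The Gaussian recursion for non-backtracking messages, the
polynomial approximation of an exponential likelihood ratio, and the use of slowly
many rounds to remove errors all appear there. In the present problem the hidden
label is a continuous age, and the scalar recursion becomes the integral equation
\eqref{eq:integral}.

\paragraph{\bf Impossibility.}
Comparing the planted object with a posterior sample is a standard device; see for
example \cite{MNSZ}. Sums over connected subgraphs through the vertex of interest
occur in lower bounds for low-degree polynomials \cite{SchW,SoW}. We bound the
component of the root in the intersection of the planted and sampled trees, which
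gives a sum of this kind that applies to all rules. The main difficulty is that the
tree is spanning. Lemma~\ref{lem:holes} deals with it.

\paragraph{\bf Limitations and possible extensions.}
We do not treat the window $\gl_n\sim\gl_n^*$ or attachment of index one. Exact
optimality is proved only for $f\equiv1$, where the posterior of the root is an
explicit function of branch sizes. For other $f$ we do not know whether branch
masses retain all the information about the root. The constants in the algorithm
are not optimized.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:input} collects facts about the tree and the series $M$.
Sections~\ref{sec:filter}--\ref{sec:rootfinding} prove the positive results: we
build a filter that selects old vertices, use it to estimate branch masses, and
then rank vertices. Sections~\ref{sec:clusters}--\ref{sec:converse} prove
Theorem~\ref{thm:threshold}(b) and do not use the filter.

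\subsection{Branching-process input}\label{sec:input}

Let $\xi$ be the pure birth process that starts at $0$ and jumps from $k$ to $k+1$
at rate $f(k)$. Start with one individual, and let each individual $v$ have
children according to an independent copy $\xi_v$ of $\xi$. Number the individuals
in order of birth. Write $\sigma_v$ for the birth time of $v$ and $\cT(t)$ for the
family tree at time $t$. We may take $T_n=\cT(\sigma_n)$.

The $k$th jump time $S_k$ of $\xi$ is a sum of independent exponential variables.
For $|u|\le\frac12\inf f$ we have
$\log\EE e^{u(S_k-\Phi(k))}\le u^2\Phi(k)/\inf f$, so
\begin{equation}\label{eq:chernoff}
\PP\big(|S_k-\Phi(k)|\ge\eta\Phi(k)\big)\le2e^{-c\eta^2\Phi(k)},\qquad0<\eta\le1 .
\end{equation}
In particular $\EE\xi(t)^2$ grows polynomially, and $\int e^{-ut}\,d\xi(t)$ is
square integrable for every $u>0$. The limit theorems for general branching
processes (\cite{Ner}; see \cite[Theorem 2(a) and Section 7]{RTV}) therefore give
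\begin{equation}\label{eq:cmj}
\EE|\cT(t)|\le Ce^{\theta t},\qquad
e^{-\theta t}|\cT(t)|\to W\in(0,\infty)\quad\text{a.s.}
\end{equation}
They also show that the proportion of individuals with $k$ children converges a.s.\ to
\[
p_k=\frac{\theta}{\theta+f(k)}\prod_{j<k}\frac{f(j)}{\theta+f(j)} .
\]

We note some consequences. By \eqref{eq:cmj}, $\EE W<\infty$ and $\sigma_n=L+O(1)$
a.s. By \eqref{eq:malthus}, $\sum kp_k=1$, so the empirical distributions of the
number of children are uniformly integrable. Since $f(k)\le C(k+1)$, the total
birth rate divided by $|\cT(t)|$ converges to $\sum f(k)p_k$. All this applies to
the descendants of any individual $i$, with a limit $W_i$ in place of $W$. If
$\Lambda_i(t)$ is the total birth rate in the subtree of $i$, then a.s.
\begin{equation}\label{eq:mu}
\lim_{n}\frac{|T_n(i)|}{n}=\lim_t\frac{\Lambda_i(t)}{\Lambda_1(t)}
=\mu_i:=\frac{e^{-\theta\sigma_i}W_i}{W}.
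\end{equation}
For $i\ge2$ we have $0<\mu_i<1$.

Given an initial tree $T_m$, called the \emph{core}, delete its edges from $T_n$.
The component of a core vertex $u$ is the \emph{cluster} of $u$. The \emph{class} of
$u$ is its number of children in the core. Given the core, the clusters grow
independently in continuous time, with laws that depend only on their classes.

\begin{lem}[Late branches are light]\label{lem:light}
Almost surely, the size of the largest cluster of the core $T_m$, divided by $n$,
tends to zero as $n\to\infty$ and then $m\to\infty$.
\end{lem}

\begin{proof}
We have $W\ge\sum_ve^{-\theta\sigma_v}W_v$, where the sum is over the children of
the root. By \eqref{eq:malthus} both sides have the same mean, so they are equal.
Hence each $\mu_i$ is the sum of $\mu_v$ over the children $v$ of $i$.

Since $W_v$ is independent of $\sigma_v$, \eqref{eq:cmj} gives
$\sum_v\PP(e^{-\theta\sigma_v}W_v>\eta)\le C\,\EE W/\eta$. So only finitely many $i$
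have $\mu_i>\eta$. For each of them, the limiting mass of its cluster is the sum of
$\mu_v$ over its children $v>m$, which tends to zero as $m\to\infty$. Every other
cluster has limiting mass at most $\eta$.
\end{proof}

Define the \emph{age} of $v\le n$ by $a_v=(\sigma_n-\sigma_v)/L$. Call $v$
\emph{regular} if its jump times satisfy $|S_k-\Phi(k)|\le L^{-1/10}\Phi(k)$
whenever $\Phi(k)\ge\sqrt L$. By regular variation, $\xi_v(aL)/D\to a^\beta$
uniformly over $a\in[0,2]$ and regular $v$. Let
\[
\nu_a(ds)=\beta(a-s)^{\beta-1}\,ds\quad\text{on }[0,a].
\]
For every continuous $F$ it follows that, uniformly over regular $v$ with $a_v\le2$,
\begin{equation}\label{eq:profile}
\frac1D\sum_{u\text{ child of }v\text{ in }T_n}F(a_u)=\int F\,d\nu_{a_v}+o(1).
\end{equation}
The same holds for double sums over the children of two regular vertices.

\begin{lem}[Few irregular children]\label{lem:regular}
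There is $C_0$ such that w.h.p.\ every vertex of $T_n$ has degree at most
$\Delta:=C_0D$ and at most $L^{3/4}$ irregular children.
\end{lem}

\begin{proof}
For large $C$, \eqref{eq:chernoff} gives $\PP(\xi(2L)\ge d(CL))\le n^{-2}$, and
$d(CL)=O(D)$. Summing \eqref{eq:chernoff} over $k$ shows that an individual is
irregular with probability at most $\exp(-L^{0.29})$. The first $\Delta$ children
of a vertex have independent birth processes. So more than $L^{3/4}$ of them are
irregular with probability at most $(\Delta e^{-L^{0.29}})^{L^{3/4}}=o(1/n)$. A
union bound over the $n$ vertices finishes the proof.
\end{proof}

\begin{lem}[The series $M$]\label{lem:series}
For $x,a,a'\ge0$, with values in $[0,\infty]$,
\begin{equation}\label{eq:integral}
M\big(x(aa')^\beta\big)=x\iint\exp M\big(x(ss')^\beta\big)\,\nu_a(ds)\,\nu_{a'}(ds').
\end{equation}
Moreover $r_0=2$ and $2\le r_\alpha<\infty$.
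\end{lem}

\begin{proof}
The beta integral gives
\begin{equation}\label{eq:beta}
\int s^{\beta k}\,\nu_a(ds)=c_ka^{\beta(k+1)},
\end{equation}
and \eqref{eq:integral} follows term by term. If $\beta=1$, then $c_k=1/(k+1)$ and
\eqref{eq:series} is solved by $M(z)=-2\log(1-z/2)$. In general $\nu_1$ is
stochastically smaller than the uniform law and $s^\beta\le s$. Thus
$c_k\le1/(k+1)$, and $r_\alpha\ge2$.

For finiteness, put $z_j=(2-2^{-j})z$. Take $a=a'=1$ in \eqref{eq:integral} and
restrict $s,s'$ to $[1-c2^{-j},1]$. This gives
$M(z_{j+1})\ge cz4^{-\beta j}e^{M(z_j)}$. Since $M(z)\ge z$, induction shows that
$M(z_j)\ge2^jz$ for all $j$ when $z$ is large. Hence $M(2z)=\infty$.
\end{proof}

\subsection{The age filter}\label{sec:filter}

\begin{prop}[Age filter]\label{prop:filter}
Fix $0<s_1<s_2<1$. Put $s_*=(s_1+s_2)/2$ and $x=r_\alpha(1-s_*)^{-2\beta}$, and
suppose that $\gl_n=\gl:=D^2/x$. There are $c_*>0$ and an isomorphism-invariant
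assignment of weights $y_v\in[0,1]$ to the vertices of an $n$-vertex graph for which
the following hold w.h.p.\ on $G_n$.
\begin{enumerate}
\item $y_v=0$ whenever $\sigma_v>s_2L$.
\item $y_v=1$ for all $v\in\cT(c_*L)$, and for at least half of the $v\in\cT(s_1L)$.
\item If edges are deleted inside any set $A$ of at most $n^{1/3}$ vertices, then
all but $|A|n^{o(1)}$ of the weights change by at most $n^{-1/2}$.
\item The weights can be computed in time $n^{1+o(1)}$.
\end{enumerate}
\end{prop}

\subsubsection{Construction}
Choose $1-s_2<a^-<1-s_*<a^+<1-s_1$, and put $h=(1-s_1-a^+)/3$ and $p=\gl/n$. Three
further constants $\eps_0$, $\ell$ and $B$ will be chosen, in that order.

Define polynomials $g_i$ by
\[
\exp\sum_{i=1}^{\ell}\Big(\sqrt{m_i}\,t^iz_i-\tfrac12m_it^{2i}\Big)
=\sum_{i\ge0}\sqrt{e_i}\,t^ig_i(z).
\]
Then $g_0=1$, and $g_i$ involves only $z_1,\dots,z_i$. The left side is the density
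of $N((\sqrt{m_i}t^i)_{i\le\ell},I)$ with respect to $N(0,I)$. The inner product of
two such densities, with parameters $t$ and $t'$, is
$\exp\sum_{i\le\ell}m_i(tt')^i$. Put
\[
\gamma(a)=\big(\sqrt{m_i}\,(\sqrt x\,a^\beta)^i\big)_{1\le i\le\ell}.
\]
Comparing coefficients gives, for $Z\sim N(0,I)$ and $i,j\le\ell$,
\begin{equation}\label{eq:hermite}
\EE\,g_i(Z)g_j(Z)=\mathbf 1\{i=j\},\qquad
\EE\,g_i(Z+\gamma(a))=\sqrt{e_i}\,(\sqrt x\,a^\beta)^i .
\end{equation}
Let $g_i^B$ be $g_i$ with each argument clipped to $[-B,B]$. It is bounded and
Lipschitz. Let $\psi$ equal $0$ on $(-\infty,\frac14]$, equal $1$ on
$[\frac12,\infty)$, and be linear in between. Set
\[
\eps_j=\eps_0^{2^j},\qquad J=\min\{j:\eps_j\le\gl^{-2}\},\qquad
t_j=d(2^{-j-2}hL),\qquad t_*=d(hL/2).
\]
We have $2^J=O(\log\gl)$. Potter's bounds \cite{BGT} therefore give, for $j\le J$,
\begin{equation}\label{eq:tj}
t_j\ge c\,2^{-(\beta+1)j}D\ge L^{0.9},
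\end{equation}
where $c$ depends only on $f$ and $h$.

Messages are indexed by $u\to v$, where $v$ is a neighbor of $u$ or the symbol
$\eset$. For a family $\varphi$ of messages, define the centered sum
\[
\Sigma_{u\to v}[\varphi]=\sum_{w\sim u,\ w\ne v}\varphi_{w\to u}
-p\sum_{w\in[n]}\varphi_{w\to\eset}.
\]
Compute in turn
\begin{align*}
z^{i+1}_{u\to v}&=\gl^{-1/2}\,\Sigma_{u\to v}\big[g_i^B(z^1,\dots,z^i)\big],
&&0\le i<\ell,\\
y^0_{u\to v}&=\psi\big(\langle\gamma(a^+),z_{u\to v}\rangle/|\gamma(a^+)|^2\big),\\
y^{j+1}_{u\to v}&=\psi\big(\Sigma_{u\to v}[y^j]/t_j\big),&&0\le j<J.
\end{align*}
Let $R=\ell+J+1$, and note that $(C\gl)^{R}=n^{o(1)}$. Call $v$ \emph{simple} if the
non-backtracking walks of length at most $R$ from $v$ have distinct endpoints. The
weight of $v$ is
\[
y_v=\mathbf 1\{v\text{ is simple}\}\;\psi\big(\Sigma_{v\to\eset}[y^J]/t_*\big).
\]

\subsubsection{Proof of Proposition~\ref{prop:filter}}
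Condition on the branching process. We may assume that Lemma~\ref{lem:regular}
holds, that $\sigma_n/L\to1$, that $|\cT(s_1L)|=n^{s_1+o(1)}$, and that at most
$n^{1-c}$ vertices have age above $a^-$.

We first run the recursion on an \emph{ideal tree}, whose nodes carry labels in
$[n]$. The origin has a given label. A node labeled $u$ has a \emph{tree offspring}
for each $T_n$-neighbor of $u$, except that a node reached by a tree step does not
reverse that step. It also has, for each $w\in[n]$, a \emph{noise offspring} labeled
$w$ with probability $p$. All these choices are independent, also across nodes.
Messages travel toward the origin. The centering term is replaced by the
\emph{ideal constant} $p\sum_w\EE\varphi_{w\to\eset}$, where $\varphi_{w\to\eset}$
is evaluated at the origin of the ideal tree started from $w$.

The messages entering a node are independent. Those from noise offspring form a sum
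of $n$ independent terms, whose mean is the ideal constant. Among the tree
neighbors, call the parent, the irregular children and the excluded neighbor
\emph{exceptional}. There are at most $L^{3/4}+2$ of them, which is $o(\sqrt\gl)$
and $o(t_j)$.

\smallskip
\emph{Step 1: the Gaussian rounds.}
We claim that the vector $z$ at a node labeled $u$ is asymptotically
$N(\gamma^B(a_u),\Gamma^B)$, uniformly over regular $u$. It is also asymptotically
$N(0,\Gamma^B)$, uniformly over $u$ of tree degree at most $\sqrt D$. Here, with
$Z\sim N(0,\Gamma^B)$, the parameters are defined recursively by
\[
\Gamma^B_{i+1,j+1}=\EE\,g_i^B(Z)g_j^B(Z),\qquad
\gamma^B_{i+1}(a)=\sqrt x\int\EE\,g_i^B(Z+\gamma^B(s))\,\nu_a(ds).
\]

We use induction on the number of coordinates. All but $o(n)$ labels have tree
degree at most $\sqrt D$. So the centered noise contribution has covariance
$\Gamma^B+o(1)$. Its terms are $O(\gl^{-1/2})$, and Lindeberg's theorem applies. If
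$u$ is regular, its regular children contribute variance $O(\Delta/\gl)=o(1)$.
Their mean contribution is $\gamma^B(a_u)+o(1)$, by \eqref{eq:profile} and
$D/\sqrt\gl=\sqrt x$. Exceptional neighbors contribute $o(1)$, and so do all tree
neighbors if the tree degree is at most $\sqrt D$. This proves the claim.

As $B\to\infty$, induction with \eqref{eq:hermite}, \eqref{eq:beta} and
\eqref{eq:series} gives $\Gamma^B\to I$ and $\gamma^B\to\gamma$ uniformly on
$[0,2]$. In this limit, the argument of $\psi$ in $y^0$ has variance
$|\gamma(a^+)|^{-2}$. Its mean is at least $1$ for ages $a\ge a^+$, and at most
$|\gamma(a^-)|/|\gamma(a^+)|$ for ages $a\le a^-$. Now $|\gamma(a)|^2$ is the
$\ell$th partial sum of $M(xa^{2\beta})$. By the choice of $x$, it diverges as
$\ell\to\infty$ for $a=a^+$ and stays bounded for $a=a^-$.

Given $\eps_0$, we can therefore choose $\ell$ and then $B$ so that the following
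hold for $j=0$ and large $n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n^{-1}\sum_w\EE y^j_{w\to\eset}\le\eps_j$.
\item $\EE y^j\le\eps_j$ at nodes with a regular label of age at most $a^-$.
\item $\EE(1-y^j)\le\eps_j$ at nodes with a regular label of age at least
$a^++h(1-2^{-j})$.
\end{enumerate}

\smallskip
\emph{Step 2: amplification.}
We show that, for small $\eps_0$, (i)--(iii) pass from $j<J$ to $j+1$. Recall that a
sum $X$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{eq:poisson}
\PP(X\ge t)\le(e\,\EE X/t)^t .
\end{equation}
By (i), the centered noise contribution to $\Sigma[y^j]$ has variance at most
$\gl\eps_j$. By Bernstein's inequality, it exceeds $t_j/10$ in absolute value with
probability at most $2\exp(-ct_j^2/(\gl\eps_j+t_j))$. By \eqref{eq:tj}, we have
$\Delta\eps_j\le t_j/100$ for all $j$ if $\eps_0$ is small.

Suppose the label has age at most $a^-$, whether or not it is regular. Its children
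are younger. By (ii) and \eqref{eq:poisson}, the regular ones contribute at most
$t_j/10$, except with probability $e^{-ct_j}$. If both bounds hold, then
$y^{j+1}=0$.

Suppose instead that the label is regular and has age at least
$a^++h(1-2^{-j-1})$. Its first $t_j$ children are born within time $2^{-j-1}hL$, so
(iii) applies to the regular ones. By \eqref{eq:poisson}, their values of $1-y^j$
sum to at most $t_j/10$, except with probability $e^{-ct_j}$. If both bounds hold,
then $y^{j+1}=1$.

In either case the error probability is at most
\[
2\exp\big(-c\,4^{-(\beta+1)j}/\eps_j\big)+3\exp(-cL^{0.9})\le\eps_j^2/2 .
\]
The last inequality holds for all $j<J$ when $\eps_0$ is small and $n$ is large,
since $\eps_j>\gl^{-2}$. This gives (ii) and (iii). It also gives (i), because only
a fraction $n^{-c}$ of the labels have age above $a^-$.

\smallskip
\emph{Step 3: the last round.}
If $\sigma_v>s_2L$, then $a_v\le a^-$. The non-exceptional messages entering $v$
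then have total mean at most $(\gl+\Delta)\eps_J\le2/\gl$. Since $t_*\ge c\log n$,
\eqref{eq:poisson} gives
\begin{equation}\label{eq:young}
\PP\big(\Sigma_{v\to\eset}[y^J]\ge t_*/5\big)\le n^{-3}.
\end{equation}
Now suppose that $\sigma_v\le s_1L$ and $\xi_v(hL)\ge t_*$. Then the first $t_*$
children of $v$ have age at least $a^++h$. The ideal constant is at most $1/\gl$, so
(iii) and \eqref{eq:poisson} give
\begin{equation}\label{eq:old}
\PP\big(\Sigma_{v\to\eset}[y^J]\le3t_*/4\big)\le n^{-3}.
\end{equation}

\smallskip
\emph{Step 4: return to $G_n$.}
Since $\gl\ge c\log^2n$ and $\Delta=o(\gl)$, all degrees in $G_n$ are at most $2\gl$
except with probability $n^{-3}$. The same holds in an ideal tree cut at depth $R$.
This gives (d).

Consider a labeled tree of depth at most $R$, or a pair of such trees, with distinct
labels and degrees at most $2\gl$. Compare the probability that it is the ideal tree
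with the probability that it is the tree of non-backtracking walks in $G_n$. Both
contain the same power of $p$, and their powers of $1-p$ differ by $n^{o(1)}$. The
two probabilities therefore agree up to a factor $1+O(n^{-1+o(1)})$.

Take one origin, or two origins at $T_n$-distance more than $2R$. The ideal labels
are distinct unless some noise label falls within $T_n$-distance $2R$ of an origin
or of another noise label. This has probability at most $n^{-1+o(1)}$. So the walk
trees are within total variation distance $n^{-1+o(1)}$ of independent ideal trees.

Run the recursion on $G_n$ with the ideal constants. By Chebyshev's inequality,
w.h.p.\ each average $n^{-1}\sum_w\varphi_{w\to\eset}$ is within $n^{-2/5}$ of its
ideal mean. Each round multiplies a uniform error in the messages by at most $C\gl$.
By induction, the true recursion and the one with ideal constants differ by at most
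$n^{-1/3}$ in every message and every centered sum.

Only simple vertices receive weight. The comparison of probabilities,
\eqref{eq:young} and a union bound therefore give (a). The total variation bound and
\eqref{eq:old} show that w.h.p.\ $y_v=1$ for every $v\in\cT(s_1L)$ with
$\xi_v(hL)\ge t_*$. Before conditioning, the event $\xi_v(hL)<t_*$ is independent of
$\sigma_v$, and it has probability at most $n^{-c}$ by \eqref{eq:chernoff}. The
expected number of such vertices in $\cT(sL)$ is thus $O(n^{s-c})$. This gives (b)
for any $c_*<\min(c,s_1)$.

For (c), at most $|A|n^{o(1)}$ vertices lie within distance $R$ of $A$. The summands
$\varphi$ are bounded, so these vertices change each centering term by at most
$n^{-2/3+o(1)}$. In round $j$, a message issued at distance more than $j$ from $A$
is affected only through the centering terms. The same induction bounds its change
by $n^{-2/3+o(1)}$. \qed

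\subsection{Proof of Theorem~\ref{thm:masses}}\label{sec:masses}

\emph{The algorithm.}
Choose $\delta_0\in(0,1/8)$ with $\gl_n\le(1-2\delta_0)^{2\beta}\gl_n^*$ for large
$n$. Whenever $s_2\le2\delta_0$, we can add independent random edges to reach the
noise level in Proposition~\ref{prop:filter}. We apply the proposition twice in this
way.

First take $(s_1,s_2)=(\delta_0,2\delta_0)$, and let $U$ be the set of vertices of
positive weight. W.h.p.\ $\cT(c_*L)\subseteq U\subseteq\cT(2\delta_0L)$. The last set
has $n^{2\delta_0+o(1)}$ vertices and is independent of $H_n$, so w.h.p.\ it spans no
edge of $H_n$. Hence $G_n[U]$ is a subforest of $T_n$, and one of its components
contains $\cT(c_*L)$.

Next put $\delta=\frac12\min(c_*,\delta_0)$ and take
$(s_1,s_2)=(\delta+\delta',\delta+2\delta')$, where $\delta'<\delta/2$ is fixed
below. Let $y$ be the resulting weights and let $\hmu$ be their normalization.
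W.h.p.\ $\hmu$ is supported on $\cT(c_*L)$. Let $\hT$ be the component of $G_n[U]$
that carries it. This proves part (a).

\smallskip
\emph{Exchangeable cluster weights.}
Take $\cT(\delta L)$ as the core. At time $s_2L$, each cluster consists of its core
vertex and at most $\Delta$ subtrees, each grown for time at most $2\delta'L$. Since
$f(k)\le C(k+1)$, the size of a subtree is dominated by a Yule process of rate $2C$,
whose marginals are geometric. So we can fix $\delta'$ such that w.h.p.\ every
cluster has at most $n^{\delta/10}$ vertices at time $s_2L$.

Recompute the second filter on the union of its noise and the tree edges outside the
core. For a core vertex $u$, let $Y_u$ be the total new weight of the vertices other
than $u$ that belong to its cluster at time $s_2L$. By
Proposition~\ref{prop:filter}(a) and (c), for every set $A$ of core vertices,
$\sum_{u\in A}Y_u$ is within $n^{\delta+o(1)}$ of the $y$-weight of the clusters of
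$A$. By Proposition~\ref{prop:filter}(b),
$Y:=\sum_uY_u\ge n^{\delta+\delta'-o(1)}$. Fix $i$, and let $A$ be the set of core
vertices in $T_n(i)$. Then
\[
\hmu(T_n(i))=Y^{-1}\sum_{u\in A}Y_u+o_\PP(1).
\]

The $Y_u$ do not use the tree edges of the core. Given the core, their joint law is
therefore invariant under permutations that preserve classes. Let $N_k$ and $A_k$
count the vertices of class $k$ in the core and in $A$, and let $Y^{(k)}$ be the
total of $Y_u$ over class $k$. Condition also on the multiset of values in each
class. Then $\sum_{u\in A}Y_u$ is a sum of independent samples without replacement.
Its variance is at most $\sum_uY_u^2\le n^{\delta/10}Y=o(Y^2)$. Thus
\begin{equation}\label{eq:classes}
\hmu(T_n(i))=\sum_k\frac{A_k}{N_k}\cdot\frac{Y^{(k)}}{Y}+o_\PP(1).
\end{equation}

\smallskip
\emph{Large classes split in the same proportion.}
Put $t=\delta L$ and $\pi_k(s)=\PP(\xi(t-s)=k)$. With sums over the proper
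descendants $v$ of $i$ born by time $t$, consider
\[
\sum_v\big(\mathbf 1\{\xi_v(t-\sigma_v)=k\}-\pi_k(\sigma_v)\big)
\quad\text{and}\quad
\sum_v\pi_k(\sigma_v)-\int_0^t\pi_k(s)\Lambda_i(s)\,ds .
\]
The first is a martingale sum when the processes $\xi_v$ are revealed in order of
birth. The second is an integral against a compensated counting process. For each
of them, the second moments summed over $k$ are at most $\EE|\cT(t)|\le Cn^\delta$.
Hence, uniformly in $k$,
\[
A_k=\int_0^t\pi_k\Lambda_i\,ds+O_\PP(n^{\delta/2}),\qquad
N_k=\int_0^t\pi_k\Lambda_1\,ds+O_\PP(n^{\delta/2}).
\]
A bounded time interval contributes $O_\PP(1)$ to these integrals. So \eqref{eq:mu}
gives $A_k/N_k\to\mu_i$ in probability, uniformly over the classes with
$N_k\ge n^{0.6\delta}$. The other classes have total weight at most
$(\Delta+1)n^{0.7\delta}=o(Y)$. By \eqref{eq:classes}, $\hmu(T_n(i))\to\mu_i$ in
probability.

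Finally, fix $m$. The mass of a cluster of $T_m$ is a linear combination of the
masses of $T_n(1),\dots,T_n(m)$, so it too is estimated consistently. For $i>m$, the
set $T_n(i)$ lies inside one such cluster. Lemma~\ref{lem:light} now makes the
convergence uniform in $i$. \qed

\subsection{Proofs of Theorems~\ref{thm:threshold}(a) and~\ref{thm:lossless}}
\label{sec:rootfinding}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\textup{(a)}]
Choose $\eta>0$ so that, with probability at least $1-\eps/2$, the first two
children of the root both have $\mu_v>2\eta$. By Lemma~\ref{lem:light}, choose $K$
so that, with probability at least $1-\eps/2$, we have
$\max_{i>K}|T_n(i)|<\eta n/2$ for all large $n$. Both choices depend only on $\eps$
and $f$.

On these events, Theorem~\ref{thm:masses} shows that, up to probability $o(1)$, the
root has Jordan score below $1-\eta$. Every $i>K$ in $\hT$ has score at least
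$1-\hmu(T_n(i))>1-\eta$. So the root is among the $K$ best vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
Here $\theta=1$ and $\gl_n^*\sim\frac12\log^2n$. All recursive trees are equally
likely. Given the relabeled tree, the probability that $v$ is the root is thus
proportional to the number $\varrho(v)$ of orders in which the tree can be grown from
$v$. Normalize so that $\varrho(1)=1$. The hook length formula gives
\[
\varrho(v)=\prod_u\frac{|T_n(u)|}{n-|T_n(u)|},
\]
where $u\ne1$ runs over the path from $1$ to $v$. Revealing the noise and the random
choices of a rule does not change this posterior. A rule with output $S$ therefore
succeeds with probability
\begin{equation}\label{eq:success}
\EE\Big[\sum_{v\in S}\varrho(v)\Big/\sum_{v}\varrho(v)\Big].
\end{equation}
This is at most $P_n(K)$, which is attained by the $K$ largest values of $\varrho$.

Normalize $\widehat\varrho(1)=1$, and put $\widehat\varrho=0$ outside $\hT$. For
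fixed $v$, Theorem~\ref{thm:masses} and $0<\mu_u<1$ show that $\varrho(v)$ and
$\widehat\varrho(v)$ have the same finite limit in probability. Let
$0<\eta<1$. By Lemma~\ref{lem:light} and Theorem~\ref{thm:masses}, there is $m$ such
that, with probability at least $1-\eta-o(1)$, both scores shrink by a factor of at
least $1/\eta$ on passing from a parent to any child $v>m$.

It follows first that the maxima of both scores are tight. It follows next that both
scores are uniformly small beyond a large $m$. Hence
$\max_v|\widehat\varrho(v)-\varrho(v)|\to0$ in probability. Since
$\sum_v\varrho(v)\ge1$, ranking by $\widehat\varrho$ loses at most $2K$ times this
maximum inside the expectation \eqref{eq:success}. Bounded convergence completes the
proof.
\end{proof}

\subsection{Small clusters and common subtrees}\label{sec:clusters}

We turn to Theorem~\ref{thm:threshold}(b). An observer can always add noise, so from
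now on we may assume that
\[
\gl_n=\gl=D^2/x,\qquad p=\gl/n,\qquad 0<x<r_\alpha .
\]
Fix $\eta\in(0,1/4)$ with $x':=xe^\eta/(1-2\eta)<r_\alpha$. Take
$T_{\lceil\eta n/2\rceil}$ as the core, and order the children in each cluster by
birth.

For an integer $b\ge2$, a \emph{type} $\kappa$ is a class $k\le b$ together with an
ordered rooted tree on $|\kappa|\le b$ vertices. Let $\cK$ be the finite set of
types. A core vertex is a \emph{host} if its class and cluster form a type. Let
$N_\kappa$ be the number of hosts of type $\kappa$.

\begin{lem}[Most vertices lie in small clusters]\label{lem:counts}
There are $b\ge2$ and $\rho>0$ such that w.h.p.\ $N_\kappa\ge2\rho n$ for all
$\kappa\in\cK$, and $\sum_\kappa N_\kappa(|\kappa|-1)\ge(1-\eta)n$.
\end{lem}

\begin{proof}
By \eqref{eq:cmj}, the time for which the clusters grow converges to
$u=\theta^{-1}\log(2/\eta)$. They are independent given the core, and clusters of a
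given type change at a bounded rate. By the law of large numbers, $N_\kappa/n$
converges in probability. The limit is $\eta p_k/2$ times the probability that a
cluster of class $k$ has the given shape at time $u$, and so it is positive.

A cluster of class $k$ has mean size at most $C(k+1)$ at time $u+1$, and the classes
are uniformly integrable. So the fraction of vertices in clusters of class or size
above $b$ tends to zero in probability as $n\to\infty$ and then $b\to\infty$. The
constant limit of $n^{-1}\sum N_\kappa(|\kappa|-1)$ therefore tends to $1-\eta/2$ as
$b\to\infty$.
\end{proof}

We give the observer some extra information $\cG$: the core, the set of hosts, the
shapes of the clusters of all other core vertices, and the counts $N_\kappa$. This
says nothing about the relabeling. Given $\cG$, types are assigned to hosts uniformly
at random, subject to the classes and the counts.

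The core together with the clusters of its non-hosts is the \emph{frame}. Form $T^+$
from the frame by growing a complete $b$-ary tree of height $b$ out of every host.
This tree is determined by $\cG$. Each assignment of types gives a subtree of $T^+$,
by using leftmost children.

For $u,v\in T^+$ define
\[
A(u,v)=\sum_{(\cC,\phi)}\big(x'/D^2\big)^{|\cC|-1}.
\]
Here $\cC$ is a subtree of $T^+$ with top vertex $u$. The map $\phi:\cC\to T^+$ is
injective, sends $u$ to $v$, and preserves the parent--child relation.

\begin{lem}[Common subtrees are summable]\label{lem:sum}
There is a constant $A_*$ such that w.h.p.\ $A(u,v)\le A_*$ for all $u,v\in T^+$.
\end{lem}

\begin{proof}
Sum over partial matchings between the children $u'$ of $u$ and $v'$ of $v$, and
then drop the matching constraint. This gives
\begin{equation}\label{eq:recursion}
\log A(u,v)\le\frac{x'}{D^2}\sum_{u',v'}A(u',v').
\end{equation}
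Choose $x''>x'$ and $h>0$ with $x''(1+2h)^{2\beta}<r_\alpha$. W.h.p.\ all ages are
at most $1+h$ and Lemma~\ref{lem:regular} holds. On $[0,1+h]^2$ put
\[
F(a,a')=\exp M\big(x''(a+h)^\beta(a'+h)^\beta\big),\qquad
A_*=\exp\big(4x'C_0^2\max F+1\big).
\]
Call the regular frame vertices \emph{ordinary}. We prove, by induction from the
leaves, that $A(u,v)\le A_*$ for all pairs and $A(u,v)\le F(a_u,a_v)$ for ordinary
pairs.

Each vertex of $T^+$ has at most $\Delta+b$ children, and at most $L^{3/4}+b$ of
them are not ordinary. So the pairs with a non-ordinary member contribute $o(1)$ to
\eqref{eq:recursion}. The remaining pairs contribute at most $4x'C_0^2\max F$. This
gives the first bound. If $u$ and $v$ are ordinary, then \eqref{eq:profile}, the
shift $s\mapsto s+h$ and \eqref{eq:integral} give
\[
\log A(u,v)\le x'\iint F\,d\nu_{a_u}\,d\nu_{a_v}+o(1)
\le\frac{x'}{x''}\log F(a_u,a_v)+o(1).
\]
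The error is uniform and $\log F\ge x''h^{2\beta}>0$, so the second bound follows.
\end{proof}

\subsection{Hiding a set of removed vertices}

We will cut a subtree out of $T_n$ and need to know that its location is hard to
guess. Since $T_n$ is spanning, the vertices that were cut out are exactly those
missing from the remaining forest. The next lemma shows that the noise conceals this.

Fix disjoint sets of hosts in $[n]$, one for each class $k\le b$. Fix counts
$N_\kappa\ge\rho n$ consistent with the sizes of these sets, and put
$Q=\sum N_\kappa(|\kappa|-1)$. Fix a further disjoint set $V$ of $Q+s$ vertices. An
\emph{arrangement} consists of:
\begin{itemize}
\item an assignment of types to the hosts, respecting classes and counts;
\item for each host, an injective map of its tree that sends the root to the host
and the other vertices into $V$, with disjoint images for different hosts;
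\item an ordering $S=(w_1,\dots,w_s)$ of the uncovered vertices of $V$, called
\emph{holes}.
\end{itemize}
Let $X$ be the edge set of the clusters. For a fixed tree $\mathsf J$ on $[s]$, let
$\mathsf J(S)$ be its copy on the holes.

\begin{lem}[Holes are hard to locate]\label{lem:holes}
There are $\delta,C>0$, depending only on $b,\rho,\eta$, such that the following
holds for large $n$ and $1\le s\le\delta n$. Choose an arrangement uniformly, and let
$H$ be an independent Erd\H{o}s--R\'enyi graph with edge probability $p$. Every
randomized function $\hS$ of $X\cup\mathsf J(S)\cup H$ satisfies
\[
\PP(\hS=S)\le C\,p^{1-s}\big(e^\eta/Q\big)^s+n^{-2}\gl^{-2s}.
\]
\end{lem}

\begin{proof}
The idea is to build a cluster around each hole out of noise edges, so that the hole
looks like a typical vertex of $V$. Let $\zeta>0$ be small in terms of $\eta/b$, and
put $\delta=\zeta\rho/(2b)$. Call a host \emph{bare} if its cluster is a single
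vertex. Call a vertex \emph{spare} if it is the leaf of a two-vertex cluster of class
$0$.

A \emph{pattern} is a type together with a non-root vertex of its tree. Give each
hole $w_i$ an independent pattern $(\kappa_i,j_i)$, where $(\kappa,j)$ has
probability $N_\kappa/Q$. A \emph{filling} of $w_i$ is an injective map of the tree
of $\kappa_i$ that sends $j_i$ to $w_i$, the root to a bare host of the class of
$\kappa_i$, and all other vertices to spare vertices. Fillings of different holes
must be disjoint. They use at most $bs\le\zeta\rho n/2$ vertices in total.

\smallskip
\emph{Step 1: finding fillings in the noise.}
Treat the holes in order, and grow each filling outward from its hole. At each placed
vertex, examine its $H$-edges to two sets: the unused spare vertices, and the unused
bare hosts of the required class. Abandon the hole if, in either set, the vertex has
fewer than $(1-\zeta)pN$ neighbors, where $N\ge\rho n$ is the initial size of that
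set. Otherwise place its remaining tree neighbors at uniformly chosen distinct
$H$-neighbors of the right kind. Vertices placed in an abandoned attempt remain used.

No pair is examined twice. So each hole is abandoned with conditional probability at
most $e^{-c\gl}$. The probability that more than $\zeta s/\log n$ holes are abandoned
is at most
\begin{equation}\label{eq:abandon}
(se^{-c\gl})^{\lfloor\zeta s/\log n\rfloor+1}\le n^{-3}\gl^{-2s},
\end{equation}
because $\gl/(\log n\log\gl)\to\infty$.

Fix $I\subseteq[s]$ and a family of fillings of the holes in $I$, with edge set
$E^+$. The procedure can return this family only if $E^+\subseteq H$. Given such an
$H$, it does so with probability at most $\prod((1-2\zeta)pN)^{-1}$, with one factor
for each edge of $E^+$. The number of possible families is at most $\prod N$. The
event $E^+\subseteq H$ has probability $p^{|E^+|}$, and conditioning on it amounts
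to adding $E^+$ to $H$. Therefore
\begin{equation}\label{eq:step1}
\PP(\hS=S,\text{ the set of filled holes is }I)\le(1-2\zeta)^{-bs}\,\PP_I(\hS=S).
\end{equation}
Under $\PP_I$, a uniformly random family of fillings for $I$ is drawn independently
of $H$, and its edges are added to the observed graph.

\smallskip
\emph{Step 2: absorbing the old edges.}
Work under $\PP_I$, given the patterns. The fillings use $q\le bs$ spare vertices.
Let $E^-$ be the set of edges joining these vertices to their old hosts. Deleting
$E^-$ and adding the fillings produces a new arrangement $\widetilde X$ with $s-|I|$
holes. We use the same symbol for its edge set. Its counts satisfy
$\widetilde N_\kappa\ge N_\kappa-bs$, and they depend only on how many of the
patterns have each type. The observed graph is
$\widetilde X\cup E^-\cup\mathsf J(S)\cup H$.

The pair consisting of the old arrangement and the fillings is uniformly
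distributed. Such pairs correspond bijectively to triples
$(\widetilde X,(w_i)_{i\in I},E^-)$ with two properties. First, the $w_i$ lie in
distinct clusters of $\widetilde X$ and have the prescribed patterns. Second, $E^-$
matches the other $q$ non-root vertices of those clusters to distinct bare hosts of
class $0$ in $\widetilde X$. The number of ways to choose each entry of the triple
does not depend on the preceding entries. So each entry is uniform given the
preceding ones.

Let $N'$ be the number of bare hosts of class $0$ in $\widetilde X$. Let
$Y_1,\dots,Y_q$ count the neighbors that the $q$ vertices have among these hosts in
$H\cup E^-$. Given $\widetilde X$ and $S$, the density of the law of $H\cup E^-$ with
respect to that of $H$ is at most
\[
\prod_{l\le q}\frac{Y_l}{p(N'-q)}
\le\exp\Big(\frac{\sum_lY_l}{p(N'-q)}-q\Big).
\]
The sum $\sum Y_l$ is dominated by $q+\operatorname{Bin}(qN',p)$. So it is at most
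$pN'(q+\zeta s)$, except with probability $e^{-c\gl s}$. In that case the density is
at most $e^{(b+2)\zeta s}$. The law of $H\cup\mathsf J(S)$ has density at most
$p^{1-s}$ with respect to that of $H$. Hence
\begin{equation}\label{eq:step2}
\PP_I(\hS=S)\le e^{-c\gl s}
+e^{(b+2)\zeta s}p^{1-s}\,\PP_I\big(\hS(\widetilde X\cup H)=S\big).
\end{equation}

\smallskip
\emph{Step 3: counting.}
Given the patterns and $\widetilde X$, the tuple $(w_i)_{i\in I}$ is uniform on a set
of at least $\prod_{i\in I}(1-\zeta)N_{\kappa_i}$ tuples. A guess can be correct only
if its entries have the prescribed patterns in $\widetilde X$. These patterns have
probability $\prod_{i\in I}N_{\kappa_i}/Q$.

The law of $\widetilde X$ depends on the patterns only through the counts
$\widetilde N$, which take at most $(s+1)^{|\cK|}$ values. For each value, the events
that the guess has the various pattern sequences are disjoint. Therefore
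\begin{equation}\label{eq:step3}
\PP_I\big(\hS(\widetilde X\cup H)=S\big)\le(s+1)^{|\cK|}\big((1-\zeta)Q\big)^{-|I|}.
\end{equation}

Combine \eqref{eq:step1}--\eqref{eq:step3}, and sum over the sets $I$ with
$s-|I|\le\zeta s/\log n$. For these sets, $\sum_IQ^{s-|I|}\le(s+1)e^{2\zeta s}$. With
\eqref{eq:abandon} we obtain, for an absolute constant $C'$,
\[
\PP(\hS=S)\le(s+1)^{|\cK|+1}e^{C'b\zeta s}p^{1-s}Q^{-s}
+2^se^{C'b\zeta s-c\gl s}+n^{-3}\gl^{-2s}.
\]
Taking $C'b\zeta\le\eta/2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}\label{sec:converse}

Condition on a value of $\cG$ for which the conclusions of Lemmas~\ref{lem:counts}
and~\ref{lem:sum} hold. A \emph{configuration} $\omega$ is an assignment of types to
the hosts, together with a bijection $\pi$ from the resulting subtree of $T^+$ onto
$[n]$. Write $E(\omega)$ for its edge set on $[n]$.

The true configuration $\omega$ is uniform, and the observer sees
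$G=E(\omega)\cup H$, where $H$ is the relabeled noise. Every configuration has $n-1$
edges, so the posterior is uniform on the configurations contained in $G$. Let
$\omega'$, with bijection $\pi'$, be a posterior sample. By the Cauchy--Schwarz
inequality, a rule with budget $K$ succeeds with probability at most
\[
\Big(K\,\EE\sum_v\PP(\pi(1)=v\mid G)^2\Big)^{1/2}
=\big(K\,\PP(\pi(1)=\pi'(1))\big)^{1/2}.
\]
It remains to show that $\PP(\pi(1)=\pi'(1))\le C/n$.

If the roots agree, consider their component in $E(\omega)\cap E(\omega')$. It
determines a pair $(\cC,\phi)$ counted by $A(1,1)$ for which the following event
$\mathcal E(\cC,\phi)$ occurs:
\begin{itemize}
\item $\pi$ and $\pi'\circ\phi$ are defined and equal on $\cC$;
\item $E(\omega')$ avoids the set $\partial$ of edges of $E(\omega)$ with exactly one
endpoint in $\pi(\cC)$.
\end{itemize}

Fix $(\cC,\phi)$, put $s=|\cC|$, and let $G^-=(E(\omega)\setminus\partial)\cup H$.
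Every $\omega'\subseteq G$ that realizes $\mathcal E(\cC,\phi)$ is contained in
$G^-$. Also, $G^-$ contains no more configurations than $G$ does. So the probability
of $\mathcal E(\cC,\phi)$ can only increase if $\omega'$ is drawn uniformly from the
configurations contained in $G^-$. (If there are none, the event is impossible.)
After this change, $\pi'\circ\phi$ is a randomized function of $G^-$ that must guess
the restriction of $\pi$ to $\cC$. We bound the probability of a correct guess in two
ranges of $s$.

\smallskip
\emph{Small subtrees.}
Let $s\le\delta n$, with $\delta$ from Lemma~\ref{lem:holes} reduced so that
$\delta\le\min(\rho,\eta/b)$. Condition on the types of the hosts in $\cC$. This
decides whether $\pi$ is defined on $\cC$, and we may assume that it is. Condition
also on the positions of all vertices outside $\cC$ that lie in the frame or in the
clusters of those hosts.

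What remains is a uniform arrangement whose holes are the positions of $\cC$. Its
counts are at least $\rho n$, and $Q\ge(1-2\eta)n$. Apart from edges fixed by the
conditioning, $G^-$ is $X\cup\mathsf J(S)\cup H$ with $\mathsf J=\cC$. Since
$e^\eta/(pQ)\le x'/D^2$, Lemma~\ref{lem:holes} gives
\[
\PP(\mathcal E(\cC,\phi))\le\frac Cn\Big(\frac{x'}{D^2}\Big)^{s-1}+n^{-2}\gl^{-2s}.
\]
The second term is smaller than the first, because $x'/D^2\ge1/\gl$. By
Lemma~\ref{lem:sum}, these pairs contribute at most $CA_*/n$ in total.

\smallskip
\emph{Large subtrees.}
Let $s>\delta n$. Condition on all types and on all positions outside $\cC$. The
positions of $\cC$ are then a uniform ordering of a known set. Removing the $s-1$
planted edges inside $\cC$ costs a factor of at most $p^{1-s}$. After that, the guess
is independent of the ordering. Thus
\[
\PP(\mathcal E(\cC,\phi))\le\frac{p^{1-s}}{s!}\le\Big(\frac{e}{\delta\gl}\Big)^s .
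\]
There are at most $2^{|T^+|}(\Delta+b)^s$ pairs of size $s$. Since $|T^+|=O(n)$ and
$\Delta/\gl\to0$, their total contribution is $o(1/n)$.

Hence $\PP(\pi(1)=\pi'(1))\le C/n$ for every value of $\cG$ considered. The other
values have probability $o(1)$. A rule with budget $K$ therefore succeeds with
probability at most $C\sqrt{K/n}+o(1)$. \qed

\begin{thebibliography}{AFKLT24}

\bibitem[AFKLT24]{AFKLT}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R.~Langevin and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
arXiv:2411.18614, 2024.

\bibitem[BB22]{BB}
S.~Banerjee and S.~Bhamidi.
Root finding algorithms and persistence of Jordan centrality in growing random trees.
\emph{Ann. Appl. Probab.} 32, 2022.

\bibitem[BH23]{BH}
S.~Banerjee and X.~Huang.
Degree centrality and root finding in growing random networks.
\emph{Electron. J. Probab.} 28, 2023.

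\bibitem[BS26]{BS}
S.~Bhamidi and A.~Sakanaveeti.
Subcritical percolation and network archaeology on random recursive tree substrate
networks. arXiv:2607.21428, 2026.

\bibitem[BGT87]{BGT}
N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[BDL17]{BDL}
S.~Bubeck, L.~Devroye and G.~Lugosi.
Finding Adam in random growing trees.
\emph{Random Structures Algorithms} 50, 2017.

\bibitem[CX21]{CX21}
H.~Crane and M.~Xu.
Inference on the history of a randomly growing tree.
\emph{J. R. Stat. Soc. Ser. B} 83, 2021.

\bibitem[CX24]{CX24}
H.~Crane and M.~Xu.
Root and community inference on the latent growth process of a network.
\emph{J. R. Stat. Soc. Ser. B} 86, 2024.

\bibitem[DM13]{DM}
Y.~Deshpande and A.~Montanari.
Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time.
arXiv:1304.7047, 2013.

\bibitem[DLM26]{DLM}
L.~Devroye, G.~Lugosi and N.~Maitra.
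Finding Adam in noisy trees. arXiv:2607.18201, 2026.

\bibitem[HWX15a]{HWX1}
B.~Hajek, Y.~Wu and J.~Xu.
Recovering a hidden community beyond the Kesten--Stigum threshold in
$O(|E|\log^*|V|)$ time. arXiv:1510.02786, 2015.

\bibitem[HWX15b]{HWX2}
B.~Hajek, Y.~Wu and J.~Xu.
Submatrix localization via message passing. arXiv:1510.09219, 2015.

\bibitem[Mon15]{Mon}
A.~Montanari.
Finding one community in a sparse graph. arXiv:1502.05680, 2015.

\bibitem[MNSZ25]{MNSZ}
E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik.
A Bayesian proof of the spread lemma.
\emph{Random Structures Algorithms}, 2025.

\bibitem[Ner81]{Ner}
O.~Nerman.
On the convergence of supercritical general (C-M-J) branching processes.
\emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.

\bibitem[RTV07]{RTV}
A.~Rudas, B.~T\'oth and B.~Valk\'o.
Random trees and general branching processes.
\emph{Random Structures Algorithms} 31, 2007. Numbering as in arXiv:math/0503728.

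\bibitem[SW22]{SchW}
T.~Schramm and A.~S.~Wein.
Computational barriers to estimation from low-degree polynomials.
\emph{Ann. Statist.} 50, 2022.

\bibitem[SZ11]{SZ}
D.~Shah and T.~Zaman.
Rumors in a network: who's the culprit?
\emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem[SW25]{SoW}
Y.~Sohn and A.~S.~Wein.
Sharp phase transitions in estimation with low-degree polynomials.
\emph{Proceedings of STOC}, 2025.

\end{thebibliography}

\end{document}
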